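\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[margin=1.25in]{geometry}

\newcommand{\EMD}{\operatorname{EMD}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bj}{\mathbf j}
\newcommand{\m}{\mathbf m}
\newcommand{\PP}{\mathcal P}
\newcommand{\HH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}

\begin{document}

\title[The linear identities of the EMD]{The linear identities of the earth mover's distance:\\ a polygon rule and a wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

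\begin{abstract}
Consider the earth mover's distance (EMD) among $d$ distributions on finite sets, with an arbitrary cost array and an optional entropic penalty. We determine all linear identities which hold for every cost and every penalty. When an EMD is expanded in eigenfunctions of the Wright--Fisher diffusion, the indices $(j_1,\dots,j_d)$ which occur must be the side lengths of a polygon. Conversely, every continuous function obeying this rule is a uniform limit of linear combinations of penalized EMD's. For $d=2$ the rule is a wave equation: if the two distributions diffuse independently for times $s$ and $t$, then their expected EMD depends only on $s+t$. Still for $d=2$, the linear combinations of unpenalized EMD's are exactly the piecewise affine functions with this property. For $d\geq 3$ we prove an inequality in its place.
\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}

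We take up a question raised by the work of Bourn and Willenbring \cite{bw} and Erickson \cite{erickson}, who found the expected value of the earth mover's distance (EMD) between two, and then among $d$, uniformly random distributions on a line. Their recursions have since been replaced by explicit formulas \cite{be,erickson24,fv}, and for two histograms the method extends to any Monge cost \cite{ek}. These results concern one model of randomness, and they rely on a greedy description of the optimal plan. What remains true for an arbitrary cost and an arbitrary model? In particular, when do two different random models have the same expected EMD, whatever the cost?

This amounts to asking which linear identities are satisfied by every EMD, or dually, which functions are limits of linear combinations of EMD's. We answer the question for every $d\geq2$ and all finite ground spaces, in the family of EMD's with an entropic penalty of arbitrary weight $\varepsilon\geq0$. The classical EMD is the case $\varepsilon=0$, and the case $\varepsilon>0$ is widely used in computation \cite{cuturi}. The answer resembles John's theorem \cite{john}, which describes the range of the X-ray transform by an ultrahyperbolic wave equation.

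Section \ref{s:example} exhibits the phenomenon on two bins. In Section \ref{s:defs} we expand a function of $d$ distributions into polynomial components indexed by $\bj\in\mathbb Z_{\geq0}^d$.

Section \ref{s:polygon} contains the main theorem (Theorem \ref{main}). A component of an EMD vanishes unless
\[
j_i\leq\sum_{l\neq i}j_l\qquad\text{for every }i,
\]
and for each $\varepsilon>0$ there are no other linear constraints. The second assertion rests on a Taylor expansion whose proof we postpone to Section \ref{s:taylor}. Corollary \ref{expected} then answers the question about expected values.

In Section \ref{s:drift} we let the distributions drift by the Wright--Fisher diffusion. For $d=2$, drift can be moved from one distribution to the other without changing the expected EMD (Theorem \ref{wave}). For general $d$, the effect of drift in one distribution is bounded by the effect of sufficiently long drift in the others (Theorem \ref{cone}). Both statements hold for every cost and every $\varepsilon\geq0$.

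In Section \ref{s:classical} we prove a converse without the penalty, for $d=2$. A function of two distributions is a linear combination of classical EMD's if and only if it is piecewise affine and responds in the same way to drift in either argument (Theorem \ref{classical}). This describes the span of the transport costs without mentioning transport plans. Finally, Section \ref{s:repthy} shows how the Segre embedding of \cite{bw,erickson} reappears.

The closest earlier result we know is an identity of Xu \cite[Theorem 2]{xu}. It equates the expected cost of matching $k$ independent samples from $\mu$ to $k$ fixed targets with $k$ times the expected cost of transporting $\mu$ to those targets with uniformly random masses. For $d=2$ and $\varepsilon=0$, the first half of our main theorem, and hence the identities of Theorem \ref{wave} for the classical EMD, can be deduced from it. Our contributions are the rule for all $d$ and $\varepsilon$, the two converses, and the inequality.

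\section{Two distributions on two bins: an example}
\label{s:example}

Let $\mu=(x,1-x)$ and $\nu=(y,1-y)$, with the bins one unit apart, so that the EMD is $F(x,y)=|x-y|$.

\begin{example}
Draw two independent samples from $\mu$, and give them the masses $w$ and $1-w$, where $w$ is uniform on $[0,1]$. The new mass of the first bin is $0$ with probability $(1-x)^2$, is $1$ with probability $x^2$, and is otherwise uniform. The expected EMD from this random distribution to $\nu$ is therefore
\[
(1-x)^2y+x^2(1-y)+x(1-x)\big(y^2+(1-y)^2\big)=x+y-2xy-2x(1-x)y(1-y).
\]
We averaged only over the first distribution, yet the result is quadratic in the second. It is also symmetric, so resampling $\nu$ would have given the same answer.
\end{example}

This is not a consequence of the symmetry of $F$. The same operation turns $(x-y)^2$ into $(x-y)^2+\frac23x(1-x)$, which is not symmetric. The reason is that
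\[
x(1-x)F_{xx}=y(1-y)F_{yy}
\]
in the weak sense: $F_{xx}$ and $F_{yy}$ are the same measure, and it is carried by the line $x=y$, where the two coefficients agree. We will see that this wave equation survives for any number of bins and any cost.

\section{EMD and resampling}
\label{s:defs}

\subsection{Definitions and notation}

Write $\PP_n$ for the simplex of probability distributions on $[n]$. Fix $d\geq2$, and let $\PP=\PP_{n_1}\times\dots\times\PP_{n_d}$. For $\bmu=(\mu_1,\dots,\mu_d)\in\PP$, let $\mathcal J_{\bmu}$ be the set of nonnegative arrays $J$, indexed by $\m\in[n_1]\times\dots\times[n_d]$, with marginals $\mu_1,\dots,\mu_d$. We put $\langle a,\mu\rangle=\sum_xa(x)\mu(x)$.

\begin{definition}
For a real \textbf{cost array} $C$ and a number $\varepsilon\geq0$, set
\begin{equation}
\label{emddef}
\EMD^\varepsilon_C(\bmu):=\min_{J\in\mathcal J_{\bmu}}\ \sum_{\m}J(\m)\left(C(\m)+\varepsilon\log\frac{J(\m)}{\mu_1(m_1)\cdots\mu_d(m_d)}\right),
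\end{equation}
where terms with $J(\m)=0$ are omitted.
\end{definition}

The function $\EMD_d$ of \cite{erickson} is the case $\varepsilon=0$ and $C(\m)=\min_i\sum_l|m_i-m_l|$. The coefficient of $\varepsilon$ in \eqref{emddef} is the sum of the entropies of the $\mu_i$ minus the entropy of $J$, so it is bounded and continuous. Since the polytope $\mathcal J_{\bmu}$ varies continuously, $\EMD_C^\varepsilon$ is continuous on $\PP$. Moreover, $\EMD_C^\varepsilon\to\EMD_C^0$ uniformly as $\varepsilon\to0$, and $\EMD^\varepsilon_C=\varepsilon\EMD^1_{C/\varepsilon}$ for $\varepsilon>0$.

We will use the usual certificate of optimality. If $g_i$ are positive functions on $[n_i]$ and the array $J^*(\m)=e^{-C(\m)}\prod_ig_i(m_i)\mu_i(m_i)$ lies in $\mathcal J_{\bmu}$, then $J^*$ is optimal for $\varepsilon=1$, and
\begin{equation}
\label{certificate}
\EMD_C^1(\bmu)=\sum_i\langle\log g_i,\mu_i\rangle .
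\end{equation}
Indeed, the objective at any $J\in\mathcal J_{\bmu}$ exceeds this number by the relative entropy of $J$ with respect to $J^*$.

\subsection{Two kinds of noise}

Given $\mu\in\PP_n$, draw independent samples $x_1,\dots,x_k$ from $\mu$, and independently draw $w$ uniformly from $\PP_k$. For continuous $f$, define the \textbf{resampling operator}
\[
U_kf(\mu):=\E\, f\big(w(1)\delta_{x_1}+\dots+w(k)\delta_{x_k}\big).
\]
The weights are those of the Bayesian bootstrap \cite{rubin}, and $U_k$ is the operator of Goodman and Sharma \cite{gs}.

The \textbf{Wright--Fisher diffusion}, without mutation, is the Markov process on $\PP_n$ with generator
\[
L=\frac12\sum_{x,y}\mu(x)\big(\delta_{xy}-\mu(y)\big)\frac{\partial^2}{\partial\mu(x)\,\partial\mu(y)};
\]
see \cite{ethierkurtz}. We write $W_tf(\mu)$ for the expected value of $f$ at time $t$, starting from $\mu$. The operator $W_t$ acts as $e^{tL}$ on polynomials. Both $U_k$ and $W_t$ are positive contractions in the uniform norm.

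The following lemma is known (compare \cite{eg,gs}), but we include its short proof.

\begin{lemma}
\label{spectrum}
The polynomial functions on $\PP_n$ decompose as $\bigoplus_{j\geq0}\HH_j$, where $L=-\binom{j+1}2$ on $\HH_j$, and $\HH_0\oplus\dots\oplus\HH_{k-1}$ consists of the polynomials of degree at most $k$, for $k\geq1$. The projections $\pi_j$ onto $\HH_j$ extend to bounded operators on continuous functions, and
\[
U_k=\sum_{j<k}\lambda_{k,j}\pi_j\qquad\text{with all }\lambda_{k,j}>0.
\]
For continuous $f$, we have $U_kf\to f$ uniformly.
\end{lemma}

\begin{proof}
The operator $L$ kills affine functions, and it acts on polynomials of degree $r$ by $-\binom r2$ modulo lower degrees. This gives the decomposition. The resampled mass at $x$ has mean $\mu(x)$ and variance $2\mu(x)(1-\mu(x))/(k+1)$, which gives the convergence.

The function $U_kf$ is the integral of a function of $x_1,\dots,x_k$ against $\mu^{\otimes k}$, so it is a polynomial of degree at most $k$. On such an integral, $L$ acts by summing, over the $\binom k2$ pairs of samples, the change caused by setting the pair equal. Merging a pair leaves $k-1$ samples, whose weights have density $(k-1)w(1)$ relative to the uniform law on $\PP_{k-1}$. The samples are exchangeable, so we may symmetrize this density, which makes it $1$. Hence
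\begin{equation}
\label{merge}
LU_k=\tbinom k2(U_{k-1}-U_k)\qquad(k\geq2).
\end{equation}

If $f$ has degree $r$, then its average over the weights is a polynomial of degree at most $r$ in the multinomial counts of the samples. Thus $U_Nf$ has degree at most $r$ for every $N$. We may therefore iterate \eqref{merge} and let $N\to\infty$ in a finite-dimensional space, which shows that $U_k$ acts on $\HH_j$ by the scalar
\[
\lambda_{k,j}=\prod_{l>k}\left(1-\frac{j(j+1)}{l(l-1)}\right).
\]
This is positive for $j<k$ and zero otherwise. The formula $\lambda_{j+1,j}^{-1}\pi_jU_{j+1}$ extends $\pi_j$ boundedly, and the expansion of $U_k$ follows from the density of polynomials.
\end{proof}

On $\PP$, a superscript $(i)$ means that an operator acts in the variable $\mu_i$; we abbreviate $L^{(i)}$ to $L_i$. Operators in different variables commute. The \textbf{components} of a continuous function $F$ are
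\[
F_{\bj}:=\pi^{(1)}_{j_1}\cdots\pi^{(d)}_{j_d}F\ \in\ \HH_{\bj}:=\HH_{j_1}\otimes\dots\otimes\HH_{j_d}.
\]
Since $U_k^{(1)}\cdots U_k^{(d)}F\to F$, every $F$ is a uniform limit of finite linear combinations of its components. In particular, it is determined by them.

\section{The polygon rule}
\label{s:polygon}

\begin{definition}
An index $\bj$ is \textbf{polygonal} if $j_i\leq\sum_{l\neq i}j_l$ for every $i$. A continuous function $F$ on $\PP$ obeys the \textbf{polygon rule} if $F_{\bj}=0$ whenever $\bj$ is not polygonal.
\end{definition}

The functions obeying the rule form a closed subspace. The rule can also be stated without eigenfunctions.

\begin{lemma}
\label{degree}
A continuous $F$ obeys the polygon rule if and only if, for every $i$ and all positive integers $(k_l)_{l\neq i}$, the function $\big(\prod_{l\neq i}U^{(l)}_{k_l}\big)F$ is a polynomial in $\mu_i$ of degree at most $1+\sum_{l\neq i}(k_l-1)$.
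\end{lemma}

\begin{proof}
By Lemma \ref{spectrum}, the $\bj$-component of this function is a nonzero multiple of $F_{\bj}$ if $j_l\leq k_l-1$ for all $l\neq i$, and is zero otherwise. The degree bound says that these components vanish when $j_i>\sum_{l\neq i}(k_l-1)$. The polygon rule implies this, and the choice $k_l=j_l+1$ gives the converse.
\end{proof}

We now state the main theorem.

\begin{theorem}
\label{main}
Let $d\geq2$ and $n_1,\dots,n_d\geq1$.
\begin{enumerate}
\item For every cost array $C$ and every $\varepsilon\geq0$, the function $\EMD_C^\varepsilon$ obeys the polygon rule.
\item Fix $\varepsilon>0$. Every continuous function on $\PP$ which obeys the polygon rule is a uniform limit of finite linear combinations of the functions $\EMD_C^\varepsilon$.
\end{enumerate}
\end{theorem}

\subsection{Every EMD obeys the rule}

We use Minkowski's theorem \cite[\S5.1]{schneider}: for compact convex sets $K_1,\dots,K_n\subset\R^N$, the volume of $t_1K_1+\dots+t_nK_n$ is a homogeneous polynomial of degree $N$ in $t_1,\dots,t_n\geq0$. Applying it to regions bounded by graphs is the device behind the mixed integrals of Philippon and Sombra \cite{ps}.

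\begin{proof}[Proof of Theorem \ref{main}(1)]
We verify the condition of Lemma \ref{degree}, taking $i=1$. Condition on the samples drawn from $\mu_2,\dots,\mu_d$. There are finitely many outcomes, and their probabilities do not involve $\mu_1$. It therefore suffices to average over the weights
\[
w=(w_2,\dots,w_d)\in\Delta:=\PP_{k_2}\times\dots\times\PP_{k_d}.
\]
We may treat equal samples as distinct bins with identical costs. This does not alter \eqref{emddef}, since merging bins cannot increase relative entropy, while splitting a plan in proportion to the weights preserves it.

Write a plan as $J(x,\cdot)=\mu_1(x)\rho_x$, where each $\rho_x$ is a distribution on $[k_2]\times\dots\times[k_d]$. For such a distribution $\rho$, let $\bar\rho\in\Delta$ be its tuple of marginals, and put
\[
\varphi_x(\rho)=\langle C(x,\cdot),\rho\rangle+\varepsilon\langle\log\rho,\rho\rangle .
\]
Then $\EMD_C^\varepsilon(\mu_1,w)=g(w)-\varepsilon\sum_{l\geq2}\langle\log w_l,w_l\rangle$, where
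\[
g(w)=\min\Big\{\sum_x\mu_1(x)\varphi_x(\rho_x)\ \Big|\ \sum_x\mu_1(x)\bar\rho_x=w\Big\}.
\]
Only $g$ depends on $\mu_1$. Choose $M$ larger than all values of the $\varphi_x$. These functions are convex and continuous, so the sets
\[
K_x=\{(\bar\rho,h)\mid \varphi_x(\rho)\leq h\leq M\}\subset\Delta\times\R
\]
are compact and convex. By the definition of $g$,
\[
\sum_x\mu_1(x)K_x=\{(w,h)\mid w\in\Delta,\ g(w)\leq h\leq M\}.
\]
The average of $g$ over $\Delta$ is thus $M-\vol\big(\sum_x\mu_1(x)K_x\big)/\vol(\Delta)$, with volumes taken in the affine hulls of $\Delta\times\R$ and $\Delta$. This is a polynomial in $\mu_1$ of degree at most $1+\dim\Delta=1+\sum_{l\geq2}(k_l-1)$.
\end{proof}

\subsection{There are no other identities}

Let $V$ be the closed linear span of the functions $\EMD_C^1$. By scaling, any other $\varepsilon>0$ gives the same space. Write $\bj'<\bj$ if $\bj'\leq\bj$ in every coordinate and $\bj'\neq\bj$. The essential step is the following proposition, which is proved in Section \ref{s:taylor}.

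\begin{prop}
\label{taylor}
Let $\bj$ be polygonal, and let $a_i\in\R^{n_i}$ be arbitrary. Then $V$ contains a polynomial
\[
Q=\prod_{i=1}^d\langle a_i,\mu_i\rangle^{j_i+1}+Q',\qquad Q'\in\bigoplus_{\bj'<\bj}\HH_{\bj'}.
\]
\end{prop}

\begin{proof}[Proof of Theorem \ref{main}(2)]
A function is a limit of combinations of its components, so it suffices to show that $\HH_{\bj}\subseteq V$ for polygonal $\bj$. We use induction on $j_1+\dots+j_d$.

Take $Q$ from Proposition \ref{taylor}. It is the sum of its components with indices $\bj'\leq\bj$. By part (1), every element of $V$ obeys the polygon rule. Hence each nonzero component of $Q$ with $\bj'<\bj$ has a polygonal index, and lies in $V$ by induction. It follows that $V$ contains $Q_{\bj}$, which is the $\bj$-component of $\prod_i\langle a_i,\mu_i\rangle^{j_i+1}$.

On a simplex, the $k$th powers of linear forms span all polynomials of degree at most $k$. As the $a_i$ vary, our products therefore span a space containing $\HH_{\bj}$, and their $\bj$-components span $\HH_{\bj}$.
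\end{proof}

\begin{corollary}
\label{expected}
Let $\bmu$ and $\bmu'$ be random elements of $\PP$, with arbitrary laws. The following are equivalent:
\begin{enumerate}
\item $\E\EMD_C^\varepsilon(\bmu)=\E\EMD_C^\varepsilon(\bmu')$ for all $C$ and all $\varepsilon\geq0$;
\item the same holds for all $C$ and for one $\varepsilon>0$;
\item $\E\,h(\bmu)=\E\,h(\bmu')$ for every polygonal $\bj$ and every $h\in\HH_{\bj}$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{main}, the three families of test functions have the same closed span.
\end{proof}

\section{Expected value under random drift}
\label{s:drift}

\subsection{A wave equation for $d=2$}

A pair $(j_1,j_2)$ is polygonal exactly when $j_1=j_2$. This turns the polygon rule into an analog of \'Asgeirsson's mean value theorem \cite{asgeirsson}.

\begin{theorem}
\label{wave}
For a continuous function $F$ on $\PP_p\times\PP_q$, the following are equivalent:
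\begin{enumerate}
\item $F$ obeys the polygon rule;
\item $U_k^{(1)}F=U_k^{(2)}F$ for all $k$;
\item $W_s^{(1)}W_t^{(2)}F$ depends only on $s+t$;
\item $F$ is a uniform limit of linear combinations of the functions $\EMD^1_C$.
\end{enumerate}
These conditions hold for every $\EMD_C^\varepsilon$ with $\varepsilon\geq0$. They imply that
\begin{equation}
\label{waveeq}
L_1F=L_2F
\end{equation}
weakly in the interior. If $F$ is of class $C^2$ up to the boundary, they are equivalent to \eqref{waveeq}.
\end{theorem}

\begin{proof}
Theorem \ref{main} gives the equivalence of (1) and (4), and the assertion about $\EMD_C^\varepsilon$. Conditions (2), (3), and the weak form of \eqref{waveeq} hold on each $\HH_{(j,j)}$ and pass to uniform limits, so they follow from (1).

Conversely, suppose that $j_1\neq j_2$. Then $L_1$ and $L_2$ have different eigenvalues on $\HH_{\bj}$, and for $k=\max(j_1,j_2)$ exactly one of $U_k^{(1)}$ and $U_k^{(2)}$ has eigenvalue zero there. So either (2) or (3) forces $F_{\bj}=0$. The same is true of \eqref{waveeq} when $F$ is $C^2$, since approximation by polynomials in the $C^2$ norm gives $(L_iF)_{\bj}=L_iF_{\bj}$.
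\end{proof}

\begin{remark}
Since the operators commute, (2) gives $U_k^{(1)}U_l^{(2)}F=U_l^{(1)}U_k^{(2)}F$. In words: take $k$ samples from $\mu$ and $l$ samples from $\nu$, and give each sample set uniformly random weights. The expected EMD does not change if the two sample sizes are exchanged. No relation between $\mu$ and $\nu$, and no symmetry of the cost, is needed.

This identity holds also for continuous costs on compact metric spaces. To see this, approximate the cost uniformly by one which is constant on products of cells of finite Borel partitions. The EMD then depends only on the masses of the cells, and resampling commutes with passing to those masses.
\end{remark}

\subsection{An inequality for general $d$}

For $d\geq3$, drift can still be moved out of one distribution, at the price of an inequality.

\begin{theorem}
\label{cone}
Let $F=\EMD_C^\varepsilon$, where $C$ is arbitrary and $\varepsilon\geq0$. If $s_1,\dots,s_d>0$ satisfy $1/s_1\geq1/s_2+\dots+1/s_d$, then
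\[
W^{(1)}_{s_1}F\ \leq\ W^{(2)}_{s_2}\cdots W^{(d)}_{s_d}F\qquad\text{on }\PP.
\]
\end{theorem}

\begin{proof}
By scaling and uniform convergence, we may take $\varepsilon=1$.

We first check that $F$ is smooth up to the boundary, by a standard argument (compare \cite{cl}). Consider the equations
\[
g_i(x)\sum_{\m:\,m_i=x}e^{-C(\m)}\prod_{l\neq i}g_l(m_l)\mu_l(m_l)=Z_i,\qquad\langle g_i,\mu_i\rangle=1,
\]
for all $i$ and all $x\in[n_i]$, in the unknowns $g_i$ and $Z_i$. The optimal plan $J$ is positive on the product of the supports, so Lagrange multipliers give a positive solution on the supports. The equations themselves then define $g_i$ elsewhere.

Let $(u_i,z_i)$ be a variation of $(\log g_i,\log Z_i)$ in the kernel of the linearized system. Under $J$, the variable $S=\sum_lu_l(m_l)$ satisfies $\E(S\mid m_i)=z_i$ for every $i$. Hence $\Var S=\sum_i\operatorname{Cov}(S,u_i(m_i))=0$. So each $u_i$ is constant on the support of $\mu_i$, and the normalization makes the constant zero. The remaining equations give $z_i=0$ and $u_i=0$ everywhere. By the implicit function theorem, the solution extends smoothly to a neighborhood of $\bmu$ in the affine hull of $\PP$. Integrating the equations shows that all the $Z_i$ agree, and \eqref{certificate} gives $F=\sum_i\langle\log g_i,\mu_i\rangle-\log Z_1$ on $\PP$. This proves smoothness.

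Now let $\bmu$ be an interior point. Let $E_i$ be the space of mean-zero functions in $L^2(\mu_i)$, identified with tangent vectors by $f\mapsto f\mu_i$. Then $2L_i$ is the trace of the Hessian over $E_i$. Let $G$ be the positive definite operator on $\bigoplus_iE_i$ with quadratic form $\Var_J\big(\sum_if_i(m_i)\big)$. Its diagonal blocks are identities.

The function $F+\sum_i\langle\log\mu_i,\mu_i\rangle$ is the Legendre transform of $\log\sum_{\m}\exp\big(\sum_iu_i(m_i)-C(\m)\big)$, whose Hessian is $G$. The added sum has Hessian $I$. Therefore $F$ has Hessian $G^{-1}-I$, and
\[
2L_iF=\tr\big((G^{-1})_{ii}-I\big).
\]
Let $\iota_i$ be the inclusion of $E_i$, and let $\|\cdot\|$ be the Frobenius norm. Since $G_{11}=I$,
\[
\sqrt{2L_1F}=\big\|G^{-1/2}(G-I)\iota_1\big\|\leq\sum_{i\geq2}\big\|G^{-1/2}\iota_iG_{i1}\big\|.
\]
The quadratic form of $((G^{-1})_{ii})^{-1}$ is obtained by minimizing that of $G$ over all coordinates outside $E_i$. Minimizing over $E_1$ alone shows that $((G^{-1})_{ii})^{-1}\preceq I-G_{i1}G_{1i}$. Thus
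\[
\big\|G^{-1/2}\iota_iG_{i1}\big\|^2=\tr\big((G^{-1})_{ii}G_{i1}G_{1i}\big)\leq\tr\big((G^{-1})_{ii}-I\big)=2L_iF.
\]
We have found a second polygon inequality, which extends to the boundary by continuity:
\[
\sqrt{L_1F}\leq\sqrt{L_2F}+\dots+\sqrt{L_dF}.
\]
By Cauchy--Schwarz and the hypothesis, $R:=\sum_{i\geq2}s_iL_iF-s_1L_1F$ is nonnegative. Finally,
\[
W^{(2)}_{s_2}\cdots W^{(d)}_{s_d}F-W^{(1)}_{s_1}F=\int_0^1W^{(1)}_{(1-\tau)s_1}W^{(2)}_{\tau s_2}\cdots W^{(d)}_{\tau s_d}R\;d\tau\ \geq0.
\]
The equality holds for polynomials by differentiation in $\tau$, and for $F$ by approximation in the $C^2$ norm.
\end{proof}

\begin{remark}
Let $\varepsilon=0$ and $0\leq C\leq1$. Then $F$ is convex, and it is $1$-Lipschitz in each variable for total variation. Drift for time $t$ gives the mass at $x$ a variance of at most $t\mu(x)(1-\mu(x))$. Taking $s_1=s$ and $s_i=(d-1)s$ for $i\geq2$, we obtain
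\[
0\leq W_s^{(1)}F-F\leq\frac12\sum_{i\geq2}\sqrt{(d-1)(n_i-1)s}.
\]
The bound does not involve the number of bins of the distribution which drifts. This is a form of the adaptation to lower complexity found for two empirical measures in \cite{hsm}.
\end{remark}

\section{A characterization of the classical EMD}
\label{s:classical}

The functions $\EMD^0_C$ are all affine on the cells of one fixed subdivision of $\PP$, so they span a finite-dimensional space. Part (2) of Theorem \ref{main} therefore cannot hold in general with $\varepsilon=0$. For two distributions, we now show that being piecewise affine is the only further constraint. Here \textbf{piecewise affine} means continuous, and affine on each of finitely many polytopes which cover the domain.

\begin{theorem}
\label{classical}
A function $F$ on $\PP_p\times\PP_q$ is a finite linear combination of the functions $\EMD_C^0$ if and only if it is piecewise affine and $W_s^{(1)}W_t^{(2)}F$ depends only on $s+t$.
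\end{theorem}

\subsection{The Steinmann relations}

We need one result on hyperplane arrangements. Let $N$ be a finite set, and write $z(S)=\sum_{x\in S}z_x$. The \textbf{walls} $z(S)=0$, for $\varnothing\neq S\subsetneq N$, cut the space $\{z\in\R^N\mid z(N)=0\}$ into open chambers. Two walls $S$ and $T$ \textbf{cross} if all four sets $S\cap T$, $S\setminus T$, $T\setminus S$, and $N\setminus(S\cup T)$ are nonempty. A function $g$ on chambers satisfies the \textbf{Steinmann relations} if
\[
g_{++}-g_{+-}-g_{-+}+g_{--}=0
\]
whenever four chambers realize the four sign patterns on two crossing walls and agree on all other walls.

\begin{theorem}[Norledge and Ocneanu \cite{no}; see also \cite{lno}]
\label{steinmann}
A function on chambers satisfies the Steinmann relations if and only if it is a linear combination of the indicator functions of cones
\begin{equation}
\label{chaincone}
\{z\mid z(S_1)\geq0,\ \dots,\ z(S_r)\geq0\},\qquad\varnothing\neq S_1\subsetneq\dots\subsetneq S_r\subsetneq N,\quad r\geq0.
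\end{equation}
\end{theorem}

\subsection{Locating the breaks}

For nonempty $A\subseteq[p]$, let $\PP_A$ be the face of distributions supported in $A$. Resampling never leaves a face, so by Lemma \ref{degree} the polygon rule passes to products of faces.

\begin{lemma}
\label{breaks}
Let $F$ be piecewise affine and obey the polygon rule. Then $F$ is affine on each region into which $\PP_A\times\PP_q$ is cut by the hyperplanes
\begin{equation}
\label{hyperplanes}
\mu(I)=\nu(I'),\qquad\varnothing\neq I\subsetneq A,\quad\varnothing\neq I'\subsetneq[q].
\end{equation}
\end{lemma}

\begin{proof}
Near a generic point of an interface between two different affine pieces, $F$ is an affine function plus a nonzero multiple of $\max(0,\ell)$. Here $\ell=\langle a,\mu\rangle-\langle b,\nu\rangle$ for some $a\in\R^A$ and $b\in\R^q$. Equation \eqref{waveeq} gives $\Var_\mu a=\Var_\nu b$ on an open part of the hyperplane $\ell=0$. The affine function $\langle a^2,\mu\rangle-\langle b^2,\nu\rangle$ therefore vanishes there, and so equals $\kappa\ell$ for some constant $\kappa$.

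Evaluating at vertices, we find $a(x)^2-\kappa a(x)=b(y)^2-\kappa b(y)$ for all $x,y$. Hence the entries of $a$ and $b$ together take at most two values, and $\ell$ is a multiple of some $\mu(I)-\nu(I')$. Both sets are nonempty and proper, because $\ell$ is nonconstant and vanishes at an interior point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{classical}]
Necessity follows from Theorem \ref{wave}. Conversely, let $F$ be piecewise affine and obey the polygon rule. These properties are preserved when we subtract a linear combination of classical EMD's, and we will do so until $F$ becomes zero.

We use induction on $q$. If $q=1$, then $F$ is affine by Lemma \ref{degree}, and so is an EMD. Let $q\geq2$. By induction, after extending the cost matrices by arbitrary last columns, we may assume that $F=0$ on the face $\nu(q)=0$.

For $\nu$ with support $[q-1]$, put $\nu^s=\nu+s(\delta_q-\delta_1)$, and define
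\[
DF(\mu,\nu)=\frac{d}{ds}\Big|_{s=0^+}F(\mu,\nu^s).
\]
If $\mu$ has support $A$, we identify $(\mu,\nu)$ with $z=(\mu,-\nu)\in\R^N$, where $N=A\sqcup[q-1]$. We call this point \textbf{$A$-generic} if it lies on no wall.

\smallskip
\textbf{Step 1: $DF$ satisfies the Steinmann relations.} No hyperplane \eqref{hyperplanes} passes through an $A$-generic point. Hence $DF$ defines a function on the chambers in the orthant where $z$ is positive on $A$ and negative on $[q-1]$. Extend it by zero to the other chambers.

A wall given by a singleton crosses no other wall. Thus the four chambers in a Steinmann relation lie all inside the orthant or all outside it, and we need only consider the first case. Let $S$ and $T$ be the two walls. By convexity, the four chambers surround a point $(\mu,\nu)$ which lies on $S$ and $T$ and on no other wall. Choose short tangent vectors $\xi,\eta$ to $\PP_A\times\PP_{q-1}$ with
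\[
\xi(S)>0=\xi(T),\qquad\eta(T)>0=\eta(S).
\]
Every hyperplane \eqref{hyperplanes} through our point restricts to $S$ or $T$ on the face $\nu(q)=0$, and so is parallel to $\eta$ or $\xi$. Since $F$ is continuous, $\partial_\xi F$ does not jump across a hyperplane parallel to $\xi$. These are the only hyperplanes crossed nearby when moving in the direction $\eta$, so $\partial_\eta\partial_\xi F=0$ near our point. Consequently the alternating sum of $F$ over the four points $(\mu,\nu^s)\pm\xi\pm\eta$ vanishes for all small $s\geq0$. Differentiating at $s=0^+$ gives the relation.

\smallskip
\textbf{Step 2: realizing a cone.} Fix $A$, and fix a cone \eqref{chaincone} which contains an $A$-generic point. We construct a linear combination $G$ of classical EMD's such that
\begin{itemize}
\item $G=0$ on the face $\nu(q)=0$;
\item $DG$ is the indicator of the cone at $A$-generic points;
\item $DG=0$ at $B$-generic points whenever $B\not\subseteq A$.
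\end{itemize}

Call $(x,y)\in A\times[q-1]$ \emph{allowed} if every $S_i$ containing $y$ also contains $x$. By Hall's theorem, an $A$-generic point lies in the cone exactly when it has a plan using only allowed pairs. In particular, each $y<q$ belongs to an allowed pair. For $\sigma\in\{\pm1\}^A$, define a cost matrix by
\[
C_\sigma(x,y)=\begin{cases}
0&\text{if $y<q$ and $(x,y)$ is allowed},\\
1&\text{for all other pairs with $y<q$},\\
\sigma_x/2&\text{if $y=q$ and $x\in A$},\\
-2&\text{if $y=q$ and $x\notin A$},
\end{cases}
\]
and let $G=\sum_\sigma\big(\prod_{x\in A}\sigma_x\big)\EMD^0_{C_\sigma}$. Only the last column depends on $\sigma$, so the first property holds.

Consider a $B$-generic point, for any $B$. The support of an optimal plan is a connected bipartite graph on $B\sqcup[q-1]$, since otherwise the point would lie on a wall. The optimal dual variables satisfy $u_x+v_y\leq C_\sigma(x,y)$, with equality on this graph. They are therefore unique once we set $v_1=0$. They are integers independent of $\sigma$, and $|u_x-u_{x'}|\leq1$. Put $v_q=\min_{x\in B}(C_\sigma(x,q)-u_x)$. For small $s$, adjusting the plan along a path in its support gives a plan for $(\mu,\nu^s)$ which uses only pairs where equality holds. Hence
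\[
D\EMD^0_{C_\sigma}=\min_{x\in B}\big(C_\sigma(x,q)-u_x\big).
\]
If $B\not\subseteq A$, this minimum is attained outside $A$ and does not depend on $\sigma$. That proves the third property.

If $B=A$, write the minimum, up to a constant, as the integral of $\prod_x\mathbf 1[h<\sigma_x/2-u_x]$ over a long interval of values $h$. Summing over $\sigma$ gives
\[
DG=\text{length of }\bigcap_{x\in A}\big[-\tfrac12-u_x,\ \tfrac12-u_x\big].
\]
This is $1$ if $u$ is constant, and $0$ otherwise. If $u$ is constant, then the pairs with $y<q$ where equality holds are precisely the allowed pairs, so the point lies in the cone. If the point lies in the cone, then $u=v=0$ is optimal, so $u$ is constant. That proves the second property.

\smallskip
\textbf{Step 3: clearing the derivative.} Go through the nonempty sets $A\subseteq[p]$ in order of decreasing size. By Step 1 and Theorem \ref{steinmann}, we can subtract a combination of the functions from Step 2 so that $DF$ vanishes at all $A$-generic points. The third property shows that this does not disturb the sets already treated. We may thus assume that $F$ vanishes on the face $\nu(q)=0$, and that $DF$ vanishes at $A$-generic points for every $A$.

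\smallskip
\textbf{Step 4: uniqueness.} Fix $\nu$ with support $[q-1]$. Conditional on its support $A$, a resampled distribution $\mu'$ has a density on $\PP_A$, so $(\mu',\nu)$ is almost surely $A$-generic. Since $F$ is Lipschitz, bounded convergence gives $U_k^{(1)}F(\mu,\nu^s)=o(s)$ for all $\mu$ and $k$. By the polygon rule,
\[
U_k^{(1)}F=\sum_{j<k}\lambda_{k,j}F_{(j,j)}.
\]
Induction on $k$ now shows that each polynomial $F_{(j,j)}$ is divisible by $\nu(q)^2$.

Suppose that $F_{(j,j)}\neq0$, and write it as $\nu(q)^rh$, where $r\geq2$ and $\nu(q)$ does not divide $h$. Then
\[
L_2F_{(j,j)}\equiv\tbinom r2\,\nu(q)^{r-1}h\pmod{\nu(q)^r}.
\]
This is impossible, since $L_2F_{(j,j)}$ is a scalar multiple of $F_{(j,j)}$. All components of $F$ therefore vanish, and $F=0$.
\end{proof}

\section{The Segre embedding and representation theory}
\label{s:repthy}

In \cite{bw,erickson}, the Segre embedding arises because its standard monomials are the optimal plans for a Monge cost. It has a second role which involves no choice of cost. Let $p,q\geq2$, and consider the polynomial solutions of \eqref{waveeq} modulo affine functions. Taking leading terms identifies this space with
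\[
\bigoplus_{k\geq1}\operatorname{Sym}^k(\R^{p-1})\otimes\operatorname{Sym}^k(\R^{q-1}),
\]
where the $k$th summand comes from $\HH_{(k-1,k-1)}$. This is the part of positive degree in the coordinate ring of the $(p-1)\times(q-1)$ matrices of rank at most one. After complexification, that ring is the first Wallach representation of $\mathfrak{su}(p-1,q-1)$; see \cite{erickson}. By Theorem \ref{wave}, the polynomials in the closed span of the EMD's, modulo affine functions, thus have the Hilbert series
\[
\sum_{k\geq1}\binom{k+p-2}{p-2}\binom{k+q-2}{q-2}t^k,
\]
which is $H_{(p-1,q-1)}(1,t)-1$ in the notation of \cite{erickson}.

For general $d$, the polygon rule coincides with the Clebsch--Gordan rule: $\bj$ is polygonal exactly when the tensor product of the irreducible representations of $\mathrm{SO}(3)$ with spins $j_1,\dots,j_d$ contains an invariant vector. The eigenvalue $j_i(j_i+1)$ of $-2L_i$ is the corresponding Casimir eigenvalue. We leave open whether a group action explains this coincidence, and whether Theorem \ref{classical} has an analog for $d\geq3$.

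\section{Proof of Proposition \ref{taylor}}
\label{s:taylor}

It remains to produce enough polynomials in $V$. We obtain them as Taylor coefficients of the EMD at the zero cost, in the manner of Plefka's expansion in statistical mechanics \cite{plefka}. The family of costs is chosen so that no cancellation occurs among the leading terms.

\begin{proof}[Proof of Proposition \ref{taylor}]
Renumber so that $j_1$ is the largest entry of $\bj$, and put $k_i=j_i+1$. Introduce a real parameter $t_S$ for each subset $S\subseteq\{2,\dots,d\}$, and let
\[
R(b)=\sum_St_S\prod_{i\in S}b_i .
\]
This polynomial is affine in each of $b_2,\dots,b_d$. For small $t$, define the cost $C_t$ by
\[
e^{-C_t(\m)}=1+a_1(m_1)\,R\big(a_2(m_2),\dots,a_d(m_d)\big).
\]

\smallskip
\textbf{Step 1: the optimal plan.} Given numbers $b_1,\dots,b_d$, put $\theta_i=b_1\,\partial R/\partial b_i$ for $i\geq2$, and define functions on the bins by
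\[
g_1=\frac1{1+a_1R(b)},\qquad g_i=\frac1{1+(a_i-b_i)\theta_i}\quad(i\geq2).
\]
Consider the system
\begin{equation}
\label{system}
b_i=\langle a_ig_i,\mu_i\rangle\qquad(1\leq i\leq d),
\end{equation}
with the $b_i$ regarded as unknown continuous functions of $\bmu$. At $t=0$ the right-hand side is $\langle a_i,\mu_i\rangle$, independently of $b$. The analytic implicit function theorem, in the Banach algebra of continuous functions on $\PP$, therefore gives a solution which is analytic in $t$ near $0$. For small $t$, the $g_i$ are positive and $b_i\theta_i\neq1$.

Clear denominators in the definitions of the $g_i$, integrate, and use \eqref{system}. This gives
\[
\langle g_1,\mu_1\rangle+b_1R(b)=1,\qquad\big(\langle g_i,\mu_i\rangle-1\big)(1-b_i\theta_i)=0\quad(i\geq2),
\]
so that $\langle g_i,\mu_i\rangle=1$ for $i\geq2$. Let $J^*(\m)=e^{-C_t(\m)}\prod_ig_i(m_i)\mu_i(m_i)$. Because $R$ is affine in each variable, the first marginal of $J^*$ is $g_1\mu_1\,(1+a_1R(b))=\mu_1$. For $i\geq2$, the $i$th marginal is
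\[
g_i\mu_i\,\big(\langle g_1,\mu_1\rangle+b_1R(b)+(a_i-b_i)\theta_i\big)=\mu_i .
\]
By \eqref{certificate}, the plan $J^*$ is optimal, and $t\mapsto\EMD^1_{C_t}$ is analytic in the uniform norm. Its Taylor coefficients are limits of finite difference quotients, so they lie in $V$.

To differentiate a minimum which is known to be differentiable, we may hold the minimizer fixed. Thus
\[
w_S:=-t_S\frac{\partial}{\partial t_S}\EMD^1_{C_t}=-t_S\sum_{\m}J^*(\m)\frac{\partial C_t(\m)}{\partial t_S}=t_S\,b_1\prod_{i\in S}b_i .
\]
Every Taylor coefficient of $w_S$ lies in $V$.

\smallskip
\textbf{Step 2: the leading terms.} In terms of the moments $M_{i,r}=\langle a_i^r,\mu_i\rangle$, the system \eqref{system} reads
\begin{equation}
\label{moments}
b_1=\sum_{r\geq0}\big(-R(b)\big)^rM_{1,r+1},\qquad b_i=\sum_{r\geq0}\frac{(-\theta_i)^rM_{i,r+1}}{(1-b_i\theta_i)^{r+1}}\quad(i\geq2).
\end{equation}
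Regard the moments as indeterminates. Since $R$ and the $\theta_i$ vanish at $t=0$, these equations determine the Taylor coefficients of the $b_i$ recursively, as polynomials in the moments.

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis of $\mathbb Z^d$, and assign weights by
\[
M_{i,r}\mapsto r\mathbf e_i,\qquad b_i\mapsto\mathbf e_i,\qquad t_S\mapsto-\mathbf e_1-\sum_{i\in S}\mathbf e_i.
\]
The equations \eqref{moments} are homogeneous, and $w_S$ has weight zero.

Suppose that $S_1,\dots,S_{k_1}$ is a list of subsets of $\{2,\dots,d\}$, with repetitions permitted, in which each $i\geq2$ occurs exactly $k_i$ times. Let $Q_0$ be the coefficient of $t_{S_1}\cdots t_{S_{k_1}}$ in $w_{S_1}$. It has weight $(k_1,\dots,k_d)$, and so
\[
Q_0=\gamma\prod_iM_{i,1}^{k_i}+\big(\text{monomials of the same weight involving some $M_{i,r}$ with $r\geq2$}\big)
\]
for a constant $\gamma$. Each $M_{i,r}$ is linear in $\mu_i$. Hence each of the remaining monomials has degree at most $k_l$ in every $\mu_l$, and degree at most $k_i-1$ in some $\mu_i$ with $k_i\geq2$. By Lemma \ref{spectrum}, these monomials lie in $\bigoplus_{\bj'<\bj}\HH_{\bj'}$. It now suffices to choose the list so that $\gamma\neq0$, for then $Q=Q_0/\gamma$ has the required form.

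\smallskip
\textbf{Step 3: positivity.} We find $\gamma$ by setting $M_{i,1}=1$, and $M_{i,r}=0$ for $r\geq2$. Then \eqref{moments} becomes $b_1=1$ and $b_i=(1-b_i\theta_i)^{-1}$. Since $b_i\theta_i=\sum_{T\ni i}w_T$, we obtain
\begin{equation}
\label{trees}
w_S=t_S\prod_{i\in S}\Big(1-\sum_{T\ni i}w_T\Big)^{-1}.
\end{equation}
By recursion on the degree, all the series $w_S$ have nonnegative coefficients. Moreover, coefficient by coefficient, $w_S\geq t_S$, and $w_S\geq t_Sw_T$ whenever $S\cap T\neq\varnothing$. It follows that $\gamma\geq1$ if every two consecutive sets in the list intersect.

Here we use the polygon inequality. The set $[k_1]$ has $j_1$ pairs of consecutive elements, and an interval of $k_i$ elements contains $j_i$ of these pairs. Since
\[
j_i\leq j_1\leq j_2+\dots+j_d,
\]
we can choose intervals $I_i\subseteq[k_1]$ of size $k_i$, for $i\geq2$, which together contain every consecutive pair. Put $S_r=\{i\mid r\in I_i\}$. Each $i$ then occurs exactly $k_i$ times, and consecutive sets intersect. Hence $\gamma\geq1$, which completes the proof.
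\end{proof}

\end{document}
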